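# An Iterative Scheme with Dirichlet Step Sizes for Countable Families of Nonexpansive Mappings without Common Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scheme of Cho and Wang for variational inequalities in Hilbert spaces, the weights of a countable family of nonexpansive mappings are the decrements of the step sizes. We ask what the scheme does when the family has no common fixed point, keeping the usual contraction condition on the operator of the inequality. Every admissible deterministic sequence of step sizes gives a wrong limit for some family. If instead the weights follow a Dirichlet law whose parameters decay slowly and regularly, then the following holds almost surely for each family. The iterates converge strongly to the solution over the fixed point set of the weighted average if that set is nonempty, and they are unbounded otherwise. In infinite dimensions, we also characterize the weights, obtained by normalizing independent random variables, for which some method that reads finitely many mappings per step solves every solvable problem. For deterministic weights no such method exists, even for metric projections.

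## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given a mapping $F:H\to H$ and a nonempty closed convex set $D\subset H$, the variational inequality $\mathrm{VI}(F,D)$ asks for $x^*\in D$ with

$$\langle Fx^*,x-x^*\rangle\ge 0,\quad \forall x\in D. \tag{1.1}$$

There is exactly one such point when $F$ is Lipschitzian and strongly monotone. A mapping $T:H\to H$ is called nonexpansive if its Lipschitz constant is at most 1, and we write $\mathrm{Fix}(T)$ for its fixed point set. Over such a set, (1.1) can be solved by the viscosity and hybrid steepest descent methods (see [1–3]).

For a countable family $\{T_i\}$ of nonexpansive mappings, Cho and Wang [4] studied the scheme

$$x_{n+1}=\alpha_n(x_n-\lambda_nFx_n)+\sum_{i=1}^n w_iT_ix_n,\qquad w_i=\alpha_{i-1}-\alpha_i,\quad \alpha_0=1. \tag{1.2}$$

**Theorem CW** (see [4, Theorem 3.5]). *Let $F=\mu_1A-I+\mu_2(B-\gamma f)$, where $A,B$ are strongly positive self-adjoint bounded operators, $f$ is a contraction, and $\mu_1,\mu_2,\gamma,\lambda_n$ lie in the ranges given in [4], which make $I-\lambda_nF$ a contraction. Assume that*

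(i) *$\{\alpha_n\}$ decreases strictly to $0$ and $\sum\alpha_n=\infty$,*

(ii) *$\liminf\lambda_n>0$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$,*

(iii) *$C=\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset$.*

*Then (1.2) converges strongly to the solution of $\mathrm{VI}(F,C)$.*

We call step sizes *admissible* if they satisfy (i). Condition (iii) cannot be confirmed from finitely many of the mappings, and the scheme can be run without it. The natural constraint set is then

$$D=\mathrm{Fix}(S),\qquad S=\sum_{i=1}^\infty w_iT_i, \tag{1.3}$$

where we put $D=\emptyset$ if $\sum w_i\|T_i0\|=\infty$. If $C\ne\emptyset$, then $D=C$ (see [5]). If each $T_i$ is the metric projection onto a closed convex set $C_i$, then $D$ is the set of weighted least-squares solutions of the system $x\in C_i$, $i\ge1$.

Inconsistent problems of this kind are well understood when $S$ can be evaluated exactly (see [3, 6, 7]). Recent sampling methods avoid evaluating $S$ under assumptions on the variance of the sampled mappings [8, 9]; see also [10] for projections. The results of [11] on sequences of mappings require a common fixed point. The usual perturbation argument (see [12]) allows errors that are summable or $o(\alpha_n)$.

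None of this covers (1.2), where the omitted terms of $S$ have total weight exactly $\alpha_n$. The omission can change the limit. Fix any admissible $\{\alpha_n\}$, and take

$$H=\mathbb R,\quad F=I,\quad \lambda_n=\lambda\in(0,1),\quad T_1x=x-\alpha_1/w_1,\quad T_ix=x+1\ \ (i\ge2). \tag{1.4}$$

Then $S=I$, so the solution of $\mathrm{VI}(F,D)$ is $0$. But (1.2) reads $x_{n+1}=(1-\lambda\alpha_n)x_n-\alpha_n$, and $x_n\to-1/\lambda$.

In this paper, we show that condition (iii) can nevertheless be removed, without changing the scheme, by drawing the step sizes at random.

More precisely, let $a_i>0$ with $\sum a_i<\infty$, and let $Y_i$ be independent gamma variables with shapes $a_i$ and scale 1. Put

$$w_i=\frac{Y_i}{\sum_jY_j},\qquad \alpha_n=\sum_{i>n}w_i,\qquad t_n=\sum_{i>n}a_i. \tag{1.5}$$

These are the weights of a Dirichlet process [13] on the positive integers. Suppose that

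$$\sup_n\frac{na_n}{t_{n-1}}<\infty,\qquad \liminf_{n\to\infty}\frac{t_n\log n}{\log\log n}>0, \tag{1.6}$$

as happens for $t_n=(\log(n+2))^{-1/2}$. Suppose also that $\lambda_n\to\lambda>0$ and that $I-\lambda F$ is a contraction, which is the case in Theorem CW. We prove that, for *each* family of nonexpansive mappings, almost surely either $D=\emptyset$ and (1.2) is unbounded, or $D\ne\emptyset$ and (1.2) converges strongly to the solution of $\mathrm{VI}(F,D)$ (Theorem 3.4). If $\sup_i\|T_i0\|<\infty$, the same holds for every Dirichlet law that gives admissible step sizes.

The set $D$ here is the one belonging to the weights that were drawn. For general families, this cannot be avoided by changing the algorithm. Theorem 3.6 shows that, in infinite dimensions and for any prescribed weights, no method that reads finitely many mappings per step converges even weakly to a point of $D$ on all solvable problems. That theorem also determines exactly which independent positive variables $Y_i$ in (1.5) make such a method possible.

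## 2. Preliminaries

From now on, $\{T_i\}$ is an arbitrary family of nonexpansive mappings on $H$, and

$$\lambda_n\to\lambda>0,\qquad I-\lambda F\ \text{is a contraction with coefficient }1-\kappa,\quad 0<\kappa\le1. \tag{2.1}$$

Hence $F$ is Lipschitzian, and it is strongly monotone with coefficient $\eta=\kappa/\lambda$. Only the weights are random. When $D\ne\emptyset$, the solution of $\mathrm{VI}(F,D)$ is denoted by $x^*$.

Put $b_i=1+\|T_i0\|$, so that

$$\|x-T_ix\|\le 2b_i(1+\|x\|),\quad\forall x\in H. \tag{2.2}$$

The mappings $R_n=\sum_{i=1}^nw_i(I-T_i)$ are monotone and Lipschitzian, and (1.2) can be written as

$$x_{n+1}=x_n-R_nx_n-\lambda_n\alpha_nFx_n. \tag{2.3}$$

If $\sum w_ib_i<\infty$, then $S$ is nonexpansive and $R_n\to I-S$ uniformly on bounded sets.

**Lemma 2.1** (see [14]). *If $S$ is nonexpansive, $z_k\rightharpoonup z$ and $z_k-Sz_k\to0$, then $Sz=z$.*

The next lemma is a perturbed form of Browder's argument [15].

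**Lemma 2.2.** *Let $D\ne\emptyset$, and let $G_k$ be monotone Lipschitzian mappings that converge to $I-S$ uniformly on bounded sets. Let $0<\beta_k\to0$, and let $z_k$ be the unique zero of $G_k+\beta_kF$. If*

$$\inf_{\|y-x^*\|<r}\|G_ky\|=o(\beta_k)\quad\text{for every }r>0, \tag{2.4}$$

*then $z_k\to x^*$.*

*Proof.* A diagonal choice gives $y_k\to x^*$ with $\|G_ky_k\|=o(\beta_k)$. By monotonicity of $G_k$,
$$\beta_k\langle Fz_k,z_k-y_k\rangle\le\|G_ky_k\|\,\|z_k-y_k\|.$$
Therefore

$$\eta\|z_k-y_k\|^2\le\langle Fy_k,y_k-z_k\rangle+o(1)\|z_k-y_k\|. \tag{2.5}$$

So $\{z_k\}$ is bounded. It follows that $G_kz_k=-\beta_kFz_k\to0$ and then that $z_k-Sz_k\to0$. By Lemma 2.1, all weak cluster points of $\{z_k\}$ lie in $D$. By (1.1), the right side of (2.5) has nonpositive upper limit. ∎

**Lemma 2.3.** *There is a countable collection $\mathcal U$ of open balls, depending only on $F$ and $\{T_i\}$, with the following property. For any weights with $D\neq\emptyset$, each neighborhood of $x^*$ contains a ball $U\in\mathcal U$ with $x^*\in U$.*

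*Proof.* The smallest closed linear subspace $H_0$ invariant under $F$ and all $T_i$ is separable. Apply Lemma 2.2 with $G_k=I-S$ and $\beta_k=1/k$. The equation for $z_k$ is solvable in $H_0$, so $z_k\in H_0$ and $x^*\in H_0$. Take the balls with rational radii and centers in a countable dense subset of $H_0$. ∎

Let $Y_i$ be independent positive random variables with almost surely finite sum, and define $w_i$ and $\alpha_n$ by (1.5). Put

$$\sigma_n=\sum_{i>n}Y_i,\qquad \rho_n=\sum_{i>n}b_iY_i.$$

Thus $\alpha_n=\sigma_n/\sigma_0$ and $\rho_n\ge\sigma_n$. The pair $(\sigma_n,\rho_n)$ is independent of the σ-field $\mathcal F_n$ generated by $Y_1,\dots,Y_n$.

For $U\in\mathcal U$, define

$$m_n(U)=\inf_{y\in U}\Big\|\sum_{i=1}^nY_i(y-T_iy)\Big\|=\sigma_0\inf_{y\in U}\|R_ny\|. \tag{2.6}$$

This is a continuous function of $Y_1,\dots,Y_n$, so it is $\mathcal F_n$-measurable. If $p\in D$, then $\sum_{i\le n}Y_i(p-T_ip)=-\sum_{i>n}Y_i(p-T_ip)$. Hence, by (2.2) and with $K_U=2\sup_{y\in U}(1+\|y\|)$,

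$$U\cap D\ne\emptyset\ \Longrightarrow\ m_n(U)\le K_U\rho_n\quad\text{for all }n. \tag{2.7}$$

In the rest of this section, $Y_i$ has the gamma law with shape $a_i$.

**Lemma 2.4** (see [13, 16]). *The variable $\sigma_n$ has the gamma law with shape $t_n$ and is independent of $(Y_i/\sigma_n)_{i>n}$. The variables $V_n=w_n/\alpha_{n-1}=Y_n/\sigma_{n-1}$ are independent, and $V_n$ has the beta law with parameters $(a_n,t_n)$.*

We need two consequences. The normalizing constant of this beta law is
$$\frac{a_nt_n}{a_n+t_n}\cdot\frac{\Gamma(1+a_n+t_n)}{\Gamma(1+a_n)\Gamma(1+t_n)}.$$
So there is a constant $c$, independent of $n$, such that

$$\text{the density of }V_n\text{ at }v\in(0,1)\text{ is at most }\frac{c\,a_n}{v(1-v)}. \tag{2.8}$$

Also, a change of variable in $\int_0^{u/L}s^{t_n-1}e^{-s}\,ds$ gives

$$\mathbb P(\sigma_n<u/L)\ge L^{-t_n}\,\mathbb P(\sigma_n<u),\quad\forall u\ge0,\ L\ge1. \tag{2.9}$$

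The next lemma is a form of the Feigin–Tweedie criterion [17] and of the Cifarelli–Regazzini identity [18]. We include the short proof.

**Lemma 2.5.** *If $\sum a_i\log b_i=\infty$, then $\limsup b_iY_i=\infty$ almost surely. Otherwise $\rho_0<\infty$ almost surely, and*

$$\mathbb E\,(\rho_n/\sigma_n)^{-t_n}=\exp\Big(-\sum_{i>n}a_i\log b_i\Big). \tag{2.10}$$

*Proof.* For $b_i>K\ge1$, integration over $(K/b_i,1)$ gives
$$\mathbb P(b_iY_i>K)\ge\frac{1-(K/b_i)^{a_i}}{e\,\Gamma(1+a_i)}.$$
If $\sum a_i\log b_i=\infty$, these bounds have infinite sum for every $K$, and the Borel–Cantelli lemma proves the first claim.

Otherwise, $\mathbb Ee^{-s\rho_n}=\prod_{i>n}(1+sb_i)^{-a_i}$ tends to 1 as $s\downarrow0$, so $\rho_n<\infty$ almost surely. Since $M=\rho_n/\sigma_n\ge1$ is independent of $\sigma_n$, the same expectation equals $\mathbb E(1+sM)^{-t_n}$. Multiply by $s^{t_n}$ and let $s\to\infty$. Dominated convergence gives (2.10). ∎

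## 3. Main Results

Through Corollary 3.5, the weights are the Dirichlet weights (1.5). Let

$$J=\{n\ge1:\alpha_n<\alpha_{n-1}/2\}=\{n:V_n>1/2\}=\{n:\sigma_n<Y_n\}$$

be the set of times at which the step size drops by more than half. In Lemmas 3.1–3.3, we assume that

$$\sum_i a_i\log b_i<\infty. \tag{3.1}$$

The first lemma is the key step. It says that a quantity which depends only on $Y_1,\dots,Y_n$ cannot be $O(\rho_n)$ without being $o(\sigma_n)$ along $J$. It is akin to the results on lower functions of subordinators in [19], but here the comparison sequence is random and $\rho_n/\sigma_n$ may be unbounded.

**Lemma 3.1.** *Let $m_n\ge0$ be $\mathcal F_n$-measurable for each $n\ge1$. Then, almost surely,*

$$\sup_n\frac{m_n}{\rho_n}<\infty\quad\Longrightarrow\quad\lim_{n\in J,\ n\to\infty}\frac{m_n}{\sigma_n}=0. \tag{3.2}$$

*Proof.* Fix integers $j\ge1$ and $K\ge2$, and put $\ell_n=\min\{jm_n,Y_n\}$. If (3.2) fails, then for some such $j$ and $K$ the event
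$$\Omega^*=\{\ell_n\le K\rho_n\text{ for all }n\}\cap\{\sigma_n<\ell_n\text{ for infinitely many }n\}$$
occurs. So it suffices to prove that $\mathbb P(\Omega^*)=0$.

Put $\delta_n=\sum_{i>n}a_i\log(Kb_i)$, which decreases to 0 by (3.1). Condition on $\rho_n/\sigma_n$ and apply (2.9) with $L=K\rho_n/\sigma_n$. By (2.10),
$$\mathbb P(K\rho_n<u)\ge e^{-\delta_n}\,\mathbb P(\sigma_n<u).$$
Since $K\rho_n<u$ implies $\sigma_n<u$, we obtain

$$\mathbb P(\sigma_n<u\le K\rho_n)\le\delta_n\,\mathbb P(\sigma_n<u),\quad\forall u\ge0. \tag{3.3}$$

Take $N\ge1$ with $\delta_N<1$. For $n\ge N$, define
$$\begin{aligned}
B_n&=\{\ell_k\le2(Y_{k+1}+\dots+Y_n)\text{ for all }N\le k<n\},\\
E_n&=B_n\cap\{\sigma_n<\ell_n\},\qquad E_n'=E_n\cap\{\ell_n\le K\rho_n\}.
\end{aligned}$$
Both $B_n$ and $\ell_n$ are $\mathcal F_n$-measurable. Conditioning on $\mathcal F_n$ and using (3.3), we get $\mathbb P(E_n')\le\delta_N\mathbb P(E_n)$, that is,

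$$\mathbb P(E_n')\le\frac{\delta_N}{1-\delta_N}\,\mathbb P(E_n\setminus E_n'). \tag{3.4}$$

If $E_k$ and $E_n$ both occur with $N\le k<n$, then $B_n$ gives $\ell_k\le2\sigma_k\le K\rho_k$, so $E_k'$ occurs. Hence the events $E_n\setminus E_n'$ are pairwise disjoint. By (3.4),
$$\sum_{n\ge N}\mathbb P(E_n')\le\frac{\delta_N}{1-\delta_N}.$$

On $\Omega^*$, let $n$ be the first index at least $N$ with $\sigma_n<\ell_n$. Then $\sigma_n<Y_n$. For $N\le k<n$, it follows that
$$\ell_k\le\sigma_k=Y_{k+1}+\dots+Y_n+\sigma_n\le2(Y_{k+1}+\dots+Y_n).$$
Thus $E_n'$ occurs. We conclude that $\mathbb P(\Omega^*)\le\delta_N/(1-\delta_N)$, and we let $N\to\infty$. ∎

Next, we show that the step sizes are almost constant between consecutive elements of $J$. For $n\ge1$, let $n^+$ be the first element of $J$ greater than $n$, and put $h_n=(n^+-n)\alpha_n$.

**Lemma 3.2.** *Almost surely, the following statements hold.*

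(1) *$\sum_{n\notin J}b_nV_n<\infty$, and $J$ is infinite.*

(2) *$\sum\{h_n:n\in J,\ h_n<1\}<\infty$.*

(3) *If (1.6) holds, then $\alpha_n\ge n^{-1/2}$ for all large $n$, and $h_n\ge1$ for all large $n\in J$.*

*Proof.* (1) By (2.8),
$$\mathbb E\big[\min\{1,b_nV_n\};\ V_n\le1/2\big]\le2ca_n\int_0^1\min\{1,b_nv\}\frac{dv}{v}=2ca_n(1+\log b_n).$$
This is summable, which proves the first claim. Since $\alpha_n=\prod_{i\le n}(1-V_i)\to0$, we have $\sum V_n=\infty$. So $J$ is infinite.

(2) Write $h_n=(1-V_n)Z$ with $Z=(n^+-n)\alpha_{n-1}$. The variable $Z$ depends only on the $V_k$ with $k\ne n$, so it is independent of $V_n$. By (2.8), the density of $1-V_n$ at $s\in(0,1/2)$ is at most $2ca_n/s$. Hence
$$\mathbb E[h_n;\ n\in J,\ h_n<1]\le2ca_n\,\mathbb E\int_0^{1/Z}Z\,ds=2ca_n,$$
which is summable.

(3) By (1.6), $\mathbb P(n\in J)\le2\,\mathbb EV_n=2a_n/t_{n-1}=O(1/n)$. Independence of the $V_k$ gives
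$$\mathbb P(n\in J,\ n^+\le n+\sqrt n)=O(n^{-3/2}).$$
So $n^+-n>\sqrt n$ for all large $n\in J$.

Choose $\theta>0$ with $t_n\log n\ge\theta\log\log n$ for large $n$, and put $N_k=2^{2^k}$. Since $\mathbb P(\sigma_n<u)\le u^{t_n}/\Gamma(1+t_n)\le2u^{t_n}$, we have, for large $k$,
$$\mathbb P\big(\sigma_{N_{k+1}}<N_k^{-1/3}\big)\le2\exp\big(-\tfrac16t_{N_{k+1}}\log N_{k+1}\big)\le2(\log N_{k+1})^{-\theta/6}.$$
This is summable in $k$. Therefore, for all large $k$ and $N_k\le n\le N_{k+1}$,
$$\alpha_n\ge N_k^{-1/3}/\sigma_0\ge n^{-1/3}/\sigma_0\ge n^{-1/2}.$$
The two estimates together give $h_n\ge1$. ∎

**Lemma 3.3.** *Let $z_n$ be the zero of $R_n+\lambda\alpha_nF$. Almost surely on $\{D\neq\emptyset\}$, we have $z_n\to x^*$ as $n\to\infty$ in $J$.*

*Proof.* Apply Lemma 3.1 to $m_n(U)$ for each of the countably many $U\in\mathcal U$. By (2.6) and (2.7), almost surely every $U\in\mathcal U$ that meets $D$ satisfies
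$$\frac{1}{\alpha_n}\inf_{y\in U}\|R_ny\|=\frac{m_n(U)}{\sigma_n}\longrightarrow0\quad\text{along }J.$$
By Lemma 2.3, condition (2.4) holds along $J$ for the mappings $R_n$ and the numbers $\lambda\alpha_n$. Now apply Lemma 2.2. ∎

We can now prove the convergence theorem. It does not assume (3.1).

**Theorem 3.4.** *Assume (2.1), let the weights be the Dirichlet weights (1.5), and let $\{T_i\}$ be any family of nonexpansive mappings on $H$. Suppose that one of the following conditions holds:*

(a) *the parameters satisfy (1.6);*

(b) *$\sup_i\|T_i0\|<\infty$, and $\sum\alpha_n=\infty$ almost surely.*

*Then, almost surely, the step sizes are admissible and, for every $x_1\in H$, the following statements about (1.2) are equivalent:*

(1) *$\{x_n\}$ is bounded;*

(2) *$D\neq\emptyset$;*

(3) *$D\ne\emptyset$, and $\{x_n\}$ converges strongly to the solution $x^*$ of $\mathrm{VI}(F,D)$.*

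*Proof.* Under (a), admissibility follows from Lemma 3.2(3), applied with all $b_i=1$. Under (b), it is assumed.

Suppose first that (3.1) fails. By Lemma 2.5, $\limsup w_i\|T_i0\|=\infty$ almost surely, so $D=\emptyset$. If $\{x_n\}$ were bounded, then (1.2) would make $\sum_{i\le n}w_iT_ix_n$ bounded. This sum differs from $\sum_{i\le n}w_iT_i0$ by at most $\|x_n\|$, so $w_nT_n0$ would be bounded as well. This is a contradiction, and all three statements are false.

Suppose now that (3.1) holds. Fix an outcome at which $\rho_0<\infty$ and the conclusions of Lemmas 3.2 and 3.3 hold. Clearly, (3) implies (1).

If (1) holds, then $x_{n+1}-Sx_n\to0$ by (2.3). The function $\varphi(y)=\limsup\|x_n-y\|^2$ is continuous and strongly convex, and $\varphi(Sy)\le\varphi(y)$ for all $y$. Its unique minimizer is therefore a fixed point of $S$. This proves (2).

It remains to derive (3) from (2). For $n\in J$, the mapping
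$$W_n=I-R_n-\lambda\alpha_nF=\alpha_n(I-\lambda F)+\sum_{i=1}^nw_iT_i$$
is a contraction with coefficient $1-\kappa\alpha_n$ and fixed point $z_n$. For $n\le k<n^+$, (2.3) gives

$$x_{k+1}-W_nx_k=-\sum_{i=n+1}^kw_i(x_k-T_ix_k)+(\lambda\alpha_n-\lambda_k\alpha_k)Fx_k. \tag{3.5}$$

Since $w_i=V_i\alpha_{i-1}$, Lemma 3.2(1) shows that, uniformly in these $k$,
$$0\le\alpha_n-\alpha_k\le\sum_{i=n+1}^kw_ib_i\le\alpha_n\sum_{n<i<n^+}b_iV_i=o(\alpha_n).$$
We also have $\lambda_k\to\lambda$, the mapping $F$ is Lipschitzian, and $\{z_n\}_{n\in J}$ is bounded. So (2.2) and (3.5) yield numbers $\varepsilon_n$, tending to 0 along $J$, with
$$\|x_{k+1}-W_nx_k\|\le\varepsilon_n\alpha_n(1+\|x_k-z_n\|),\quad n\le k<n^+.$$
Once $\varepsilon_n\le\kappa/2$, this implies
$$\|x_{k+1}-z_n\|\le(1-\kappa\alpha_n/2)\|x_k-z_n\|+\varepsilon_n\alpha_n.$$
Put $d_k=\|x_k-x^*\|$ and $r_n=2\|z_n-x^*\|+2\varepsilon_n/\kappa$. Iterating the last inequality, we obtain

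$$d_k\le e^{-\kappa(k-n)\alpha_n/2}\,d_n+r_n,\quad n\le k\le n^+, \tag{3.6}$$

for all large $n\in J$. By Lemma 3.3, $r_n\to0$ along $J$. In view of (3.6), it is enough to prove that $d_n\to0$ along $J$.

In case (a), we have $h_n\ge1$ for all large $n\in J$. Then $d_{n^+}\le e^{-\kappa/2}d_n+r_n$, and the claim follows.

In case (b), (2.2) gives
$$\|R_kx^*\|=\Big\|\sum_{i>k}w_i(x^*-T_ix^*)\Big\|=O(\alpha_k).$$
For large $k$, the mapping $I-\lambda_kF$ is nonexpansive, and hence so is the $k$th step of (1.2). That step moves $x^*$ by at most $L\alpha_k$, for a constant $L$. Thus $d_{k+1}\le d_k+L\alpha_k$, and $d_{n^+}\le d_n+Lh_n$ for large $n\in J$.

Since $\sum\alpha_k=\infty$, we have $\sum_{n\in J}h_n=\infty$. By Lemma 3.2(2), infinitely many $n\in J$ have $h_n\ge1$. List them as $n_1<n_2<\cdots$. For large $j$ and all $n\in J$ with $n_j<n\le n_{j+1}$,
$$d_n\le e^{-\kappa/2}d_{n_j}+r_{n_j}+L\sum\{h_i:i\in J,\ i>n_j,\ h_i<1\}.$$
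The last two terms tend to 0 as $j\to\infty$. Taking $n=n_{j+1}$ gives $d_{n_j}\to0$, and then $d_n\to0$ along $J$. ∎

The choice $Fx=x-u$, $\lambda_n=1$ gives the following result.

**Corollary 3.5.** *Let $C_1,C_2,\dots$ be arbitrary nonempty closed convex subsets of $H$, let $u\in H$, and let the Dirichlet weights satisfy (1.6). Almost surely, the sequence*
$$x_{n+1}=\alpha_nu+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)P_{C_i}x_n$$
*converges strongly to the point of $D$ nearest to $u$ if $D\ne\emptyset$, and is unbounded otherwise. When $\sum w_id(0,C_i)<\infty$, the set $D$ consists of the minimizers of $\sum_iw_i\big(d(x,C_i)^2-d(0,C_i)^2\big)$.*

*Proof.* Only the last statement needs comment. The function in it is convex and has gradient $2(I-S)$. ∎

Finally, we determine how much randomness is needed if any algorithm at all is allowed. Let $Y_i$ now be arbitrary independent positive variables with almost surely finite sum. Constants are permitted. Define

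$$Q_n(K)=\sup\,\mathbb P\Big(1\le\sum_{i>n}c_iY_i\le K\Big),\qquad q=\sup_{K\ge1}\ \inf_{n}Q_n(K), \tag{3.7}$$

where the first supremum runs over finitely supported sequences of nonnegative constants $c_i$. Note that $Q_n(K)$ is nonincreasing in $n$.

A *method* assigns to each $n$ and each tuple $(T_1,\dots,T_n)$ a random point $u_n$ of $H$. It may use $F$, all the weights, additional randomness, and complete knowledge of $T_1,\dots,T_n$. Any algorithm that consults finitely many mappings per step, in whatever order, can be slowed down to this form. To do so, let $u_n$ be the last of its first $n$ iterates produced before it consults a mapping of index greater than $n$, and let $u_n=0$ if there is none.

**Theorem 3.6.** *Let $F$ satisfy (2.1), and let $w_i=Y_i/\sum_jY_j$.*

(1) *If $q<1$, there is a method such that, for every family of nonexpansive mappings, $u_n\to x^*$ strongly, almost surely on $\{D\ne\emptyset\}$.*

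(2) *If $q=1$ and $H$ is infinite dimensional, then for every method there is a family of metric projections such that, with positive probability, $D\ne\emptyset$ and $\{u_n\}$ does not converge weakly to a point of $D$.*

*Proof.* (1) Put $\varepsilon=(1-q)/3$, and choose $n_1<n_2<\cdots$ with $Q_{n_k}(k)\le1-2\varepsilon$. For $n_k\le n<n_{k+1}$, let $u_n$ be the zero of $R_{n_k}+k^{-1/2}F$. For $n<n_1$, let $u_n=0$.

Fix a family. By Kolmogorov's zero–one law, $\rho_0$ is either almost surely infinite or almost surely finite. In the first case $D=\emptyset$ almost surely, so we may assume the second. Then $\rho_n\to0$. Approximating $\rho_{n_k}$ by its partial sums gives $\mathbb P(1/k<\rho_{n_k}\le1)\le Q_{n_k}(k)$. Hence
$$\mathbb P(\rho_{n_k}>1/k)\le1-\varepsilon\quad\text{for all large }k.$$

Let $U\in\mathcal U$ and $E=\{m_n(U)\le K_U\rho_n\text{ for all }n\}$. For large $k$, on the $\mathcal F_{n_k}$-measurable event $\{m_{n_k}(U)>K_U/k\}$, we have
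$$\mathbb P(E\mid\mathcal F_{n_k})\le\mathbb P(\rho_{n_k}>1/k)\le1-\varepsilon.$$
By Lévy's zero–one law, $\mathbb P(E\mid\mathcal F_{n_k})\to1$ almost surely on $E$. Therefore, almost surely on $E$, we have $m_{n_k}(U)\le K_U/k$ for all large $k$. By (2.6), (2.7) and Lemma 2.3, condition (2.4) holds almost surely on $\{D\neq\emptyset\}$, with $G_k=R_{n_k}$ and $\beta_k=k^{-1/2}$. Lemma 2.2 proves (1).

(2) We use a diagonal argument of the kind familiar from [20], together with a convex set whose extreme points alternate in height, as in [21]. Suppose, to the contrary, that for every family of projections the method converges weakly to a point of $D$, almost surely on $\{D\ne\emptyset\}$.

Take an orthonormal sequence $e_0,e_1,\dots$, write $x(j)=\langle x,e_j\rangle$, and put
$$O=\{x:x(j)\ge0\ \ \forall j\ge1\},\qquad C_1=\{x:0\le2x(j)\le1+(-1)^jx(0)\ \ \forall j\ge1\}.$$
Then $0\in C_1\subset O$, and $|x(0)|\le1$ on $C_1$.

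We shall choose indices $k_j\le n_j$, finite sets $I_j\subset(n_j,k_{j+1})$ and constants $c_i\ge0$, with $k_1\ge2$. The family will be $T_i=P_{C_i}$, where
$$C_{k_j}=\{x:x(j)=1\},\qquad C_i=\{x:x(j)=-c_i\}\ \ (i\in I_j),$$
and $C_i=H$ for all remaining $i\ge2$. Put

$$\Omega_j=\Big\{Y_{k_j}\le\sum_{i\in I_j}c_iY_i\le2^{-j}\Big\},\qquad s_j=\frac{Y_{k_j}-\sum_{i\in I_j}c_iY_i}{Y_1+Y_{k_j}+\sum_{i\in I_j}Y_i}. \tag{3.8}$$

On $\Omega_j$, we have $-2^{-j}/Y_1\le s_j\le0$, and $s_j$ minimizes the function
$$s\longmapsto Y_1\min\{s,0\}^2+Y_{k_j}(s-1)^2+\sum_{i\in I_j}Y_i(s+c_i)^2.$$

Suppose that the choices have been made for all $l<j$. Since $q=1$, there is $K_j$ with $Q_n(K_j)>1-8^{-j}$ for all $n$. Since $Y_i\to0$ almost surely, we can choose $k_j$, beyond all indices used so far, with

$$\mathbb P(Y_{k_j}>2^{-j}/K_j)\le8^{-j}. \tag{3.9}$$

Consider the provisional family given by the sets $C_i$ for $i\le k_j$, and by $H$ for $i>k_j$. Its set $D$ consists of the minimizers of $\Phi(x)=\sum_{i\le k_j}Y_id(x,C_i)^2$. Let $\Psi\le\Phi$ be obtained by replacing $C_1$ with $O$. Then $\Psi$ is a sum of functions of the single coordinates $x(l)$, $l\ge1$.

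On $\bigcap_{l<j}\Omega_l$, every minimizer of $\Psi$ has $x(j)=1$, and one minimizer is
$$p=(-1)^je_0+\sum_{l<j}s_le_l+e_j.$$
Since $P_Op=(-1)^je_0+e_j\in C_1$, we have $\Phi(p)=\Psi(p)$. Thus $D\ne\emptyset$, and every $x\in D$ minimizes $\Psi$ and satisfies $d(x,C_1)=d(x,O)$. This equality forces $P_Ox\in C_1$. Together with $x(j)=1$, it gives $x(0)=(-1)^j$.

By our supposition, for the provisional family, $u_n(0)\to(-1)^j$ almost surely on $\bigcap_{l<j}\Omega_l$. So we can choose $n_j\ge k_j$ such that the event
$$\Lambda_j=\bigcap_{l<j}\Omega_l\cap\{(-1)^ju_{n_j}(0)<1/2\}$$
has probability at most $8^{-j}$.

Next, use $Q_{n_j}(K_j)>1-8^{-j}$ and rescale the coefficients. This gives a finite set $I_j\subset(n_j,\infty)$ and constants $c_i\ge0$ with
$$\mathbb P\Big(2^{-j}/K_j\le\sum_{i\in I_j}c_iY_i\le2^{-j}\Big)>1-8^{-j}.$$
With (3.9), we get $\mathbb P(\Omega_j)\ge1-2\cdot8^{-j}$. This completes step $j$.

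The final family agrees with the $j$th provisional family up to index $n_j$, so both produce the same $u_{n_j}$. With probability at least $1-3\sum_j8^{-j}=4/7$, all $\Omega_j$ occur and no $\Lambda_j$ occurs. On this event, $(-1)^ju_{n_j}(0)\ge1/2$ for every $j$, so $\{u_n\}$ has no weak limit.

On the same event, $\sum_iY_i\|T_i0\|\le2\sum_j2^{-j}<\infty$, and $\bar p=\sum_js_je_j$ belongs to $H$. Since $P_O\bar p=0\in C_1$, we have $T_1\bar p=0$. By (3.8),
$$\sum_iY_i(\bar p-T_i\bar p)=\sum_{j\ge1}\Big[Y_1s_j+Y_{k_j}(s_j-1)+\sum_{i\in I_j}Y_i(s_j+c_i)\Big]e_j=0.$$
Hence $D\ne\emptyset$, which contradicts our supposition. ∎

*Remark 3.7.* (1) If $Y_i=\gamma_i\xi_i$, with constants $\gamma_i>0$ and independent identically distributed positive variables $\xi_i$, then $q=1$. To see this, use a single nonzero coefficient in (3.7). Thus Theorem 3.6(2) applies to all deterministic weights, and also to their perturbations by such multiplicative noise.

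(2) For Dirichlet weights, $q=0$. Indeed, $\sum_{i>n}c_iY_i$ is the product of $\sigma_n$ and a variable independent of it. So (2.9) gives $Q_n(K)\le1-K^{-t_n}$, which tends to 0.

*Remark 3.8.* (1) The exceptional null set in Theorem 3.4 must depend on the family, as (1.4) shows.

(2) Theorem 3.6(2) concerns families on which no bound is imposed. If $\sup_i\|T_i0\|<\infty$, then $\|R_nx^*\|=O(\alpha_n)$. Prescribed weights can then be handled by leaving (1.2) and applying Lemma 2.2 with $\beta_n=\sqrt{\alpha_n}$. Theorem 3.4(b) shows that Dirichlet weights make this change unnecessary.

(3) We obtain no rate of convergence. We also do not know whether Theorem 3.4 holds for arbitrary families when (1.6) is replaced by admissibility alone.
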